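\documentclass[aps,pra,preprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eall}{\eta_{\rm all}}
\newcommand{\elin}{\eta_{\rm lin}}
\newcommand{\euni}{\eta_{\rm unif}}

\begin{document}

\title{Loss thresholds of private dense coding with linear and nonlinear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much loss private dense coding can tolerate.
Alice encodes by Weyl operators on a Bell diagonal state of full rank, Eve holds its purification and intercepts the transmitted systems before they are lost, and Bob does not report which systems arrive.
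For qubits with the same weak Pauli noise in both directions, with error probabilities $P_1\ge P_2\ge P_3$, we determine the threshold transmittance for a positive rate, including its leading constant.
It has order $P_2$ for linear coset codes and order $P_3+P_1P_2$ for arbitrary codes, whereas the rate of Wu, Long, and Hayashi needs order $P_1\log(1/P_1)$.
For independent bit and phase flips of vanishing probability, nonlinear codes therefore tolerate twice the attenuation, in decibels, of the best linear codes.
No weak qubit Pauli noise gives a larger factor.
For depolarizing noise of any strength in any prime dimension, we find the region of positive capacity in closed form.
In the lossless qubit example of Wu, Long, and Hayashi, the exact noise threshold is $0.2451\ldots$, compared with about $0.18$ for their rate.
\end{abstract}

\maketitle

\section{Introduction}
In dense coding \cite{BW}, the system that Alice sends reveals nothing about her message by itself.
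This observation underlies the two-step protocol for quantum secure direct communication (QSDC) \cite{DLL}.
Wu, Long, and Hayashi \cite{WLH} formulated a noisy version, called private dense coding (PDC).
They identified its capacity with that of a classical-quantum wire-tap channel, and they built an efficient protocol from a linear error correcting code and a linear hash function.
Its rate is the difference between Bob's and Eve's information for a uniform input.
They proved this rate optimal for maximally correlated states and a noiseless channel, and left the general capacity open.

The question is especially important under loss.
Eve may take the transmitted systems at Alice's door, while Bob receives only a fraction $\eta$ of them.
This asymmetry limits the range of QSDC experiments \cite{Qi}.
It can be avoided by announcing the arrival positions and then unmasking only those positions \cite{LZ}, but such feedback is outside the PDC model.
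Within the model, one would like to know the smallest usable $\eta$, and whether a better linear code could reach it.

It is hard to decide when the capacity is positive, because private information is not additive even for classical inputs \cite{TBR}.
Added noise \cite{KGR} and repetition codes \cite{SRS} are known to improve thresholds in key distribution.
On the converse side, Zhu and Wang \cite{ZW1} recently proved zero capacity by means of a \emph{signed lift}, which lets Eve estimate Bob's observables with no larger variance.
Hirche \cite{Hirche} connected this method to quantum estimation.
The work closest to ours is Ref.~\cite{QKD}, on tight thresholds for key distribution.
It includes the exact comparison of an erasure channel with two pure states of overlap $s$, for which the critical erasure probability is $s^2$.
Dense coding has at least four input letters, and we find that linear and nonlinear codes then behave very differently.

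Our main result, Theorem \ref{T1}, gives both thresholds to leading order for every weak qubit Pauli noise of full support that acts equally in the two directions.
The rate of Ref.~\cite{WLH} is limited by the most likely of the three Pauli errors.
Linear codes are limited by the second most likely one.
General codes are limited by the least likely error of the whole round trip.
For independent bit and phase flips of probability $\alpha$, the three thresholds have orders $\alpha\log(1/\alpha)$, $\alpha$, and $\alpha^2$.
The last two come with converses that hold at every block length.
For this noise we also give an efficient nonlinear code that works down to order $\alpha^2\log(1/\alpha)$.

The converse for linear codes combines Renes' duality of channels and codes \cite{Renes} with classical strong data processing \cite{PW,OP}.
Other converses specific to stabilizer codes appear in Ref.~\cite{MGP}.
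For general codes we use two tools, the signed lift and a partial converse to it that rests on Hardy's uncertainty principle \cite{Hardy}.
We prove both tools in full but claim no priority for them.
Our contribution is the determination of the thresholds.

Section \ref{S2} fixes the model and states the main theorem.
Sections \ref{S3} and \ref{S4} treat linear and general codes, respectively.
Section \ref{S5} solves the depolarizing case, Section \ref{S6} presents the efficient code, and Section \ref{S7} lists what remains open.
The appendices contain the remaining proofs.

\section{Private dense coding with loss}\label{S2}
\subsection{Model description}
Let $d$ be a prime, $G:=\FF_d^2$, and $q:=d^2$.
The Weyl operators $\{U_x\}_{x\in G}$ satisfy $U_xU_f=\chi(x,f)U_fU_x$, where $\chi$ is a nondegenerate bicharacter.
The three parties share copies of
\begin{align}
\ket{\Psi}_{ABE}=\sum_{f\in G}\sqrt{P_f}\,(U_f\otimes I)\ket{\Phi}_{AB}\ket{f}_E ,
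\end{align}
where $\ket{\Phi}$ is maximally entangled.
The channel from Alice to Bob applies Pauli noise with distribution $\tilde P$.
It then delivers the system with probability $\eta$, and otherwise outputs a flag $\perp$.
This is the model of Ref.~\cite[Section III]{WLH} with loss added.
We assume the following throughout.
\begin{description}
\item[(A1)] The parameters $P,\tilde P,\eta$ are known, and $P_f>0$ for all $f$.
\item[(A2)] Alice acts on her systems only by Weyl operators. She may use private randomness and a public channel to Bob. Bob does not tell her which systems arrived.
\item[(A3)] Secrecy must hold when Eve has $E$ and all transmitted systems, taken before the channel acts.
\end{description}
We write $N:=P*\tilde P$ for the noise of the round trip and $\epsilon:=1-P_0$.
The logarithm $\log$ has base two.

Bob loses nothing by a Bell measurement.
On input $x$, he obtains $Y=x+z$ with probability $\eta N_z$, and $Y=\perp$ with probability $1-\eta$.
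Eve's state is $\mathcal U(I/d\otimes\proj{\psi_x})\mathcal U^\dagger$, where $\mathcal U:=\sum_fU_f\otimes\proj f$ and
\begin{align}
\ket{\psi_x}:=\sum_f\sqrt{P_f}\,\chi(x,f)\ket f. \label{psi}
\end{align}
So we may regard $\psi_x$ as her output $E$.
By (A1), these vectors form a basis.
The private capacity is \cite[Theorem 4]{WLH}, \cite{Devetak,CWY}
\begin{align}
C(\eta)=\sup_n\frac1n\max_{P_{TX^n}}\big[I(T;Y^n)-I(T;E^n)\big].\label{cap}
\end{align}

\subsection{Linear codes and thresholds}
A \emph{linear code} consists of $\FF_d$-subspaces $\cK\subset\cL\subset G^n$ and a shift $x_0\in G^n$.
The message $M$ is a uniformly distributed coset in $\cL/\cK$, and Alice encodes a uniformly random element of $x_0+M$.
The triple $(\cK,\cL,x_0)$ may depend on public randomness that is independent of $M$.
The subspaces and Bob's decoder are otherwise arbitrary.
Protocol 1 of Ref.~\cite{WLH} has this form, with its two seeds and its verification tag as the public randomness.

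Let $C_{\rm lin}(\eta)$ be the supremum of the rates of linear codes whose decoding error and trace-distance leakage tend to zero.
Both capacities are nondecreasing in $\eta$.
We define
\begin{align}
\eall:=\sup\{\eta\in[0,1]:C(\eta)=0\},\qquad
\elin:=\sup\{\eta\in[0,1]:C_{\rm lin}(\eta)=0\}.
\end{align}
The uniform-input rate of Ref.~\cite{WLH} equals $\eta(\log q-H(N))-H(P)$ in this model.
Its threshold is $\euni:=H(P)/(\log q-H(N))$.

We use one known coding result.
\begin{proposition}[{\cite[Theorem 2 and Section VII]{WLH}, \cite{Arikan}}]\label{P0}
Consider a wire-tap channel with a binary input $T$ and a classical output $Y$.
Suppose that flipping $T$ acts on $Y$ by an involutive permutation and on $E$ by a unitary involution.
Then every rate below $I(T;Y)-I(T;E)$, for uniform $T$, is achieved by a polar code with Toeplitz hashing.
This is a linear code in the variables $T^n$, with complexity $O(n\log n)$.
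\end{proposition}

\subsection{Thresholds for weak qubit noise}
For $d=2$, we label $G=\{0,1,2,3\}$ so that $0$ is the identity and $P_1\ge P_2\ge P_3$.
Addition of labels is that of $\FF_2^2$, so that $1+2=3$.
We have $\chi(x,f)=-1$ exactly when $x$ and $f$ are distinct and nonzero.

\begin{theorem}\label{T1}
Let $d=2$, $\tilde P=P$, and $h:=(P_1^{-1}+P_2^{-1}+P_3^{-1})^{-1}$.
As $\epsilon\to0$,
\begin{align}
\elin&=\big(4+O(\epsilon^{1/2})\big)\Big(P_3+\frac{P_1P_2}{P_1+P_2}\Big),\label{mlin}\\
\eall&=\big(16+O(\epsilon^{1/4})\big)\Big(\sqrt h+\sqrt{2P_1P_2}\Big)^2.\label{mall}
\end{align}
The implied constants are absolute. In particular, they do not depend on the ratios of $P_1,P_2,P_3$.
\end{theorem}

The proof is completed in Section \ref{S4C}.
Since $P_3/3\le h\le P_3$, the two thresholds have orders $P_2$ and $P_3+P_1P_2$.
In the same limit, $\euni=(\frac12+o(1))\epsilon\log(1/\epsilon)$.
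Table \ref{tab} shows two standard cases.

\begin{table}[h]
\caption{Threshold transmittance to leading order in the noise.}\label{tab}
\begin{ruledtabular}
\begin{tabular}{lccc}
Noise in each direction & $\euni$ & $\elin$ & $\eall$\\ \hline
Depolarizing, $P_1=P_2=P_3=p/4$ & $\frac38p\log\frac1p$ & $\frac32p$ & $\frac43p$\\
Independent flips, $P_1=P_2=\alpha(1-\alpha)$, $P_3=\alpha^2$ & $\alpha\log\frac1\alpha$ & $2\alpha$ & $16(1+\sqrt2)^2\alpha^2$
\end{tabular}
\end{ruledtabular}
\end{table}

\begin{corollary}\label{C1}
In the setting of Theorem \ref{T1}, $(8-o(1))\,\elin^2\le\eall\le\elin$.
Each bound is asymptotically attained by some family of noise distributions.
\end{corollary}
\begin{proof}
The right inequality holds by definition.
The left one follows from Theorem \ref{T1}, because $4P_1P_2/(P_1+P_2)\le2\sqrt{P_1P_2}$ and, for small $\epsilon$, $4P_3\le\sqrt{2h}$.
The left bound is attained when $P_1=P_2$ and $P_3=o(P_1^2)$.
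The right bound is attained when $P_1=P_2=2P_3$.
\end{proof}

\section{Analysis of linear codes}\label{S3}
In this section, $d=2$, $P_0\ge1/2$, and $\tilde P$ is arbitrary.
We put
\begin{align}
\ell:=\frac{4P_0P_3}{P_0+P_3}+\frac{4P_1P_2}{P_1+P_2},\qquad w:=N_1+N_2 .
\end{align}

\begin{theorem}\label{T2}
Let $d=2$ and $P_0\ge1/2$.
If $\eta\le\ell$, every linear code of every length satisfies $I(M;Y^n)\le I(M;E^n)$, for each value of the public randomness.
Moreover, for $w\ne1/2$,
\begin{align}
\ell\le\elin\le\frac{\ell}{1-2\sqrt{w(1-w)}}.\label{linb}
\end{align}
\end{theorem}

We need two lemmas, which are proved in Appendix \ref{AA}.
The first is a form of the duality in Ref.~\cite{Renes}.
Orthogonal complements refer to $\chi$, extended multiplicatively to $G^n$.

\begin{lemma}\label{L1}
Let $F$ have any distribution $R$ on $G^n$, and let Eve's output $E$ on input $x$ be $\sum_f\sqrt{R(f)}\chi(x,f)\ket f$.
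Let $X$ be uniform on $\cL$, and put $M:=X+\cK$.
Let $X'$ be uniform on $\cK^\perp$ and independent of $F$, and put $M':=X'+\cL^\perp$.
Then
\begin{align}
I(M;E)=H(F+\cL^\perp)-H(F+\cK^\perp)=\log|\cL/\cK|-I(M';X'+F).\label{dual}
\end{align}
\end{lemma}

\begin{lemma}\label{L2}
Let $(T,X)$ be classical random variables with $X\in G$, and let $F\sim P$ be independent of them.
Then $I(T;X+F)\le(1-\ell)I(T;X)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T2}]
The shift $x_0$ changes neither mutual information, so we set $x_0=0$.
Let $F\sim P^n$.
Let $S$ contain each position independently with probability $\ell$.

Consider replacing the output $X'_i+F_i$ by $X_i'$ if $i\notin S$, and by an erasure if $i\in S$.
By Lemma \ref{L2}, applied conditionally on the other outputs, this does not decrease the information about $M'$.
Replacing the outputs one at a time gives
\begin{align}
I(M';X'+F)\le I(M';X'_{S^c}|S).\label{hyb}
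\end{align}
Next, fix $S$ and apply Lemma \ref{L1} with $R$ uniform on the words supported on $S$.
Eve's output is then equivalent to $X_S$, and $X'+F$ is equivalent to $X'_{S^c}$.
Averaging over $S$, we obtain
\begin{align}
I(M;X_S|S)=\log|\cL/\cK|-I(M';X'_{S^c}|S).
\end{align}
Together with \eqref{hyb} and Lemma \ref{L1} for $R=P^n$, this shows that $I(M;E^n)\ge I(M;X_S|S)$.
When $\eta\le\ell$, Bob's output can be generated from $(S,X_S)$, which proves the first claim.
For reliable and secret codes of rate $r$, Fano's inequality makes Bob's information at least $nr-o(n)$, and continuity of entropy makes Eve's information $o(n)$.
Hence $r=0$, and $\elin\ge\ell$.

For the upper bound, take $\cK=\{0,3\}^n$ and $\cL=\cK\cup((1,\ldots,1)+\cK)$.
Modulo $\{0,3\}$, each symbol that Bob receives is the bit $M$, flipped with probability $w$.
The binary entropy obeys $h_2(t)\le2\sqrt{t(1-t)}$, so $H(M|Y^n)$ is at most the Bhattacharyya coefficient:
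\begin{align}
H(M|Y^n)\le\big(1-\eta+2\eta\sqrt{w(1-w)}\big)^n.\label{rep1}
\end{align}
Here $\cK^\perp=\{0,3\}^n$, and $\cL^\perp$ consists of its words of even weight.
By \eqref{dual}, $I(M;E^n)$ is the entropy of the parity of $|\{i:F_i\in\{2,3\}\}|$, given all the cosets $F_i+\{0,3\}$.
This parity has conditional bias $\prod_ic_i$.
The $c_i$ are independent, and each equals $\frac{P_0-P_3}{P_0+P_3}$ or $\frac{P_1-P_2}{P_1+P_2}$ according to its coset.
Since $\mathbb Ec_i^2=1-\ell$ and $h_2(\frac{1-c}2)\le1-c^2/2$, we get
\begin{align}
H(M|E^n)\ge\tfrac12(1-\ell)^n.\label{rep2}
\end{align}
If $\eta(1-2\sqrt{w(1-w)})>\ell$, then \eqref{rep2} exceeds \eqref{rep1} for some $n$.
We apply Proposition \ref{P0} with this block as the binary channel.
The concatenated code is linear and has a positive rate.
\end{proof}

\section{Analysis of general codes}\label{S4}
\subsection{Two criteria}
For a function $g$ on $G\cup\{\perp\}$, let $\av g_x$ be the mean of $g(Y)$ on input $x$.
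For an operator $O$, let $\av O_x:=\bra{\psi_x}O\ket{\psi_x}$.
We say that $O$ \emph{estimates} $g$ if
\begin{align}
\av O_x=\av g_x\quad\text{and}\quad\|O\psi_x\|^2\le\av{|g|^2}_x\qquad\text{for all }x\in G.\label{est}
\end{align}
The following lemmas are proved in Appendix \ref{AB}.
The first is the signed lift criterion \cite{ZW1,Hirche} in our setting.

\begin{lemma}\label{L3}
Suppose that $J$ is a complex linear map, that $J(g)$ estimates $g$ for every complex $g$, and that $J(g)$ is Hermitian for real $g$.
Then $C(\eta)=0$.
\end{lemma}

\begin{lemma}\label{L4}
If $C(\eta)=0$, every real $g$ is estimated by some Hermitian operator.
\end{lemma}

If $O$ estimates $g$, then $O+cI$ estimates $g+c$.
Hence it suffices to construct $J$ on the functions with $g(\perp)=0$.

\subsection{Pauli noise in any prime dimension}
\begin{theorem}\label{T3}
Let $\eta_0:=q^2/\sum_fP_f^{-1}$ be the harmonic mean of the numbers $qP_f$.
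For any $\tilde P$ with $\epsilon':=1-N_0<1/2$,
\begin{align}
\sqrt{\eta_0}\le\sqrt{\eall}\le\frac{\sqrt{\eta_0}+2d\sqrt{\epsilon\epsilon'}}{1-2\epsilon'}.
\end{align}
\end{theorem}
For fixed $d$, this gives $\eall=(1+o(1))\eta_0$ whenever $\epsilon'\to0$ and $\epsilon\epsilon'=o(\min_fP_f)$.

\begin{proof}
We use the reciprocal vectors $\tilde\psi_x:=q^{-1}\sum_fP_f^{-1/2}\chi(x,f)\ket f$, familiar from unambiguous discrimination \cite{CB}.
They satisfy $\av{\tilde\psi_x|\psi_{x'}}=\delta_{xx'}$ and $\|\tilde\psi_x\|^2=1/\eta_0$.
For $g(\perp)=0$, put $\bar g(x):=\sum_zN_zg(x+z)$ and $J(g):=\eta\sum_x\bar g(x)\proj{\tilde\psi_x}$.
Then $J(g)\psi_x=\eta\bar g(x)\tilde\psi_x$, so the means agree.
For $\eta\le\eta_0$, we also have $\|J(g)\psi_x\|^2\le\eta|\bar g(x)|^2\le\av{|g|^2}_x$.
Lemma \ref{L3} gives the lower bound.

Now let $C(\eta)=0$.
By Lemma \ref{L4}, a Hermitian $O$ estimates the indicator of $Y=0$.
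That is, $\av O_x=\eta N_{-x}$ and $\|O\psi_x\|^2\le\eta N_{-x}$.
Since $\|\psi_0-\psi_x\|\le2\sqrt\epsilon$,
\begin{align}
|\bra{\psi_x}O\ket{\psi_0}|\le\eta N_{-x}+2\sqrt{\epsilon\eta N_{-x}}.
\end{align}
Expand $\eta_0\tilde\psi_0=\psi_0+\sum_{x\ne0}c_x\psi_x$.
The coefficients $c_x=\eta_0\av{\tilde\psi_x|\tilde\psi_0}$ have modulus at most one.
Taking the inner product with $O\psi_0$ and using $\sum_{x\neq0}\sqrt{N_x}\le d\sqrt{\epsilon'}$, we obtain
\begin{align}
\sqrt{\eta_0\eta}\ge\eta(1-\epsilon')-\eta\epsilon'-2d\sqrt{\epsilon\epsilon'\eta}.
\end{align}
This is the upper bound.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{S4C}
Equation \eqref{mlin} follows from \eqref{linb}, because $w\le2\epsilon$.
For \eqref{mall}, Theorem \ref{T3} is insufficient when $P_3$ is very small, since Bob's own noise then affects the leading order.

Put $m:=\sqrt{2P_1P_2}$ and $s:=\sqrt h+m$.
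For $\{i,j,l\}=\{1,2,3\}$, we have $N_l=2P_0P_l+2P_iP_j$.
Thus, for small $\epsilon$,
\begin{align}
2P_0P_i\le N_i\le2P_i\quad(i=1,2),\qquad m^2\le N_3\le6s^2,\qquad N_3\le N_2\le N_1\le N_0 .\label{Nb}
\end{align}

For $\eta>0$, we describe a real $4\times4$ matrix $O$ by the array
\begin{align}
k(f,y):=\eta^{-1}\av{\psi_y|f}\bra fO\ket{\psi_y}.
\end{align}
Its Fourier transform is
\begin{align}
\hat k(f,e):=\sum_yk(f,y)\chi(y,e)=4\eta^{-1}\sqrt{P_fP_{f+e}}\,O_{f,f+e}.
\end{align}
So every real array comes from a unique $O$, and $O$ is symmetric exactly when
\begin{align}
\hat k(f,e)=\hat k(f+e,e)\quad\text{for all }f,e.\label{sym}
\end{align}
Moreover,
\begin{align}
\av O_y=\eta\sum_fk(f,y),\qquad\|O\psi_y\|^2=\eta^2\sum_f\frac{k(f,y)^2}{P_f}.\label{mom}
\end{align}

\emph{Upper bound on $\eall$.}
Suppose that $C(\eta)=0$, and let $O$ estimate the indicator of $Y=0$, as in Lemma \ref{L4}.
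The vectors $\psi_y$ are real, so we may replace $O$ by its real part.
By \eqref{mom},
\begin{align}
\sum_fk(f,y)=N_y,\qquad\sum_f\frac{k(f,y)^2}{P_f}\le\frac{N_y}\eta.\label{col}
\end{align}
For $\{i,j,l\}=\{1,2,3\}$, Fourier inversion gives
\begin{align*}
k(l,0)-k(l,i)&=\tfrac12[\hat k(l,l)+\hat k(l,j)],\\
k(i,l)-k(i,j)&=\tfrac12[\hat k(i,l)-\hat k(i,j)].
\end{align*}
By \eqref{sym}, $\hat k(l,j)=\hat k(i,j)$ and $\sum_f\hat k(f,l)=2\hat k(l,l)+2\hat k(i,l)$.
Adding the two lines therefore yields
\begin{align}
k(l,0)-k(l,i)+k(i,l)-k(i,j)=\frac14\sum_yN_y\chi(y,l)\ge\frac14-\epsilon.\label{key}
\end{align}

By \eqref{col}, $|k(f,y)|\le\sqrt{P_fN_y/\eta}$.
With \eqref{Nb}, this gives $|k(1,2)|\le m/\sqrt\eta$.
It also shows that $k(3,y)$ and $k(f,3)$ are $O(s\sqrt{\epsilon/\eta})$ for $y,f\ne0$.
We apply \eqref{key} with $(l,i,j)=(3,1,2)$, $(2,3,1)$, and $(1,3,2)$, and find
\begin{align}
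k(l,0)\ge\frac14-\epsilon-\frac{m+O(s\sqrt\epsilon)}{\sqrt\eta}\qquad(l=1,2,3).
\end{align}
On the other hand, \eqref{col} with $y=0$ implies $\min_{l\neq0}k(l,0)\le\sqrt{h/\eta}$.
Hence $\sqrt\eta\le4s(1+O(\sqrt\epsilon))$.

\emph{Lower bound on $\eall$.}
First suppose that $P_3\ge\sqrt\epsilon P_2$.
Then $m^2\le2\sqrt\epsilon P_3$, so $s^2=h(1+O(\epsilon^{1/4}))$.
Since $\eta_0=16h(1+O(\epsilon))$, Theorem \ref{T3} gives the claim.

Now suppose that $P_3<\sqrt\epsilon P_2$, so that $s=O(\epsilon^{1/4}\sqrt{P_2})$.
Put $t:=m/(4s)$, and consider the following array and its transform, with rows indexed by $f$:
\begin{align}
k^0=\begin{pmatrix}\frac14+t&t&t&0\\ \frac14&0&-t&0\\ \frac14&-t&0&0\\ \frac14-t&0&0&0\end{pmatrix},\qquad
\Big(\hat k^0(f,e)-\frac14\Big)_{f,e}=t\begin{pmatrix}3&1&1&-1\\-1&1&-1&1\\-1&-1&1&1\\-1&-1&-1&-1\end{pmatrix}.
\end{align}
It satisfies \eqref{sym}, and its column sums are $1,0,0,0$.
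Hence $k(f,y):=\sum_zk^0(f,z)N_{y+z}$ satisfies \eqref{sym} and has column sums $N_y$.
Let $O$ be the corresponding symmetric matrix, and let $Z_y:=\sum_f\chi(y,f)\proj f$.
For $g(\perp)=0$, define $J(g):=\sum_yg(y)Z_yOZ_y$.
The means agree by \eqref{mom}, and
\begin{align}
\|J(g)\psi_x\|^2=\eta^2\sum_f\frac1{P_f}\Big|\sum_yk(f,y)g(x+y)\Big|^2\le\eta\|A\|^2\av{|g|^2}_x ,
\end{align}
where $A_{fy}:=k(f,y)/\sqrt{P_fN_y}$ and $\|A\|$ is the operator norm.
By Lemma \ref{L3}, $\eall\ge\|A\|^{-2}$.

It remains to bound the entries of $4sA$, which we do term by term in $z$.
The terms with $z=0$ are $O(s/\sqrt{P_2})=O(\epsilon^{1/4})$ in rows $0,1,2$.
In row $3$ they equal $\sqrt{hN_y/P_3}$.
This is at most $1$ for $y=0$, and is $O(\sqrt\epsilon)$ otherwise.

The other terms have modulus $mN_{y+z}/\sqrt{P_fN_y}$, where $(f,z)$ is $(0,1)$, $(0,2)$, $(1,2)$, or $(2,1)$.
We bound them by \eqref{Nb}.
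\begin{itemize}
\item For $y=z$, the term is $1+O(\epsilon)$ if $f\ne0$, and $O(\sqrt\epsilon)$ if $f=0$.
\item For $y\ne z$ and $f=0,1$, it is at most $N_1/\sqrt{P_1}=O(\sqrt\epsilon)$, because $N_y\ge m^2$.
\item For $f=2$ and $y=2,3$, it is likewise at most $N_2/\sqrt{P_2}=O(\sqrt\epsilon)$.
\item For $f=2$ and $y=0$, it equals $N_1\sqrt{2P_1/N_0}=O(\epsilon^{3/2})$.
\end{itemize}
Thus all entries of $4sA$ are $O(\epsilon^{1/4})$, except those at $(3,0)$, $(1,2)$, and $(2,1)$.
These three lie in distinct rows and columns, and have modulus at most $1+O(\epsilon^{1/4})$.
Therefore $\|4sA\|\le1+O(\epsilon^{1/4})$, which proves \eqref{mall}.\qed

\section{Application to depolarizing noise}\label{S5}
For depolarizing noise, the two criteria coincide at every noise strength.
Let
\begin{align}
P_f=\lambda\delta_{f0}+\frac{1-\lambda}q,\qquad N_f=\beta\delta_{f0}+\frac{1-\beta}q,\qquad0<\beta\le\lambda<1.\label{dep}
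\end{align}
The next theorem is proved in Appendix \ref{AC}.

\begin{theorem}\label{T4}
Under \eqref{dep}, $C(\eta)>0$ if and only if
\begin{align}
(q-1)\lambda\beta\sqrt\eta>\sqrt{\frac{1-\lambda}q}\Big[(q-2)\sqrt{1-\beta}+q\sqrt{P_0\big(1+(q-2)\beta-(q-1)\eta\beta^2\big)}\Big].\label{exact}
\end{align}
\end{theorem}

The example in Ref.~\cite[Fig.~4]{WLH} has $q=4$, $\eta=1$, $\lambda=1-p$, and $\beta=\lambda^2$.
For these values, \eqref{exact} reduces to $\lambda^3+\lambda^2>1$, as we also check in Appendix \ref{AC}.
So the capacity is positive exactly when $p<0.2451\ldots$, while the uniform-input rate vanishes near $p=0.18$.

With loss and $p=0.05$, the theorem gives $\eall\approx0.091$, against $\euni\approx0.193$.
With $p=0.005$, it gives $\eall\approx0.00715$, whereas $\elin\ge\ell>0.00749$ by Theorem \ref{T2}.
Thus linear codes miss the threshold even for isotropic noise.

\section{Practical code construction}\label{S6}
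The proof of Lemma \ref{L4} gives no useful bound on the block length.
For independent flips, however, most of the gain is available from single-letter encoding.
Take $d=2$ and $\tilde P=P$ as in the second row of Table \ref{tab}.
The labels $1,2,3$ then stand for the Pauli operators $\mathbf X,\mathbf Z,\mathbf Y$.
Fix a parameter $\theta\in(0,1/2]$.

\medskip
\noindent{\bf Protocol 1}
\begin{description}
\item[Outer encoding] Alice encodes her message into bits $T_1,\ldots,T_n$ by the code of Proposition \ref{P0}.
\item[Inner encoding] Independently at each position $i$, with probability $\theta$ she applies $\mathbf X$ if $T_i=0$ and $\mathbf Z$ if $T_i=1$. Otherwise she applies $I$ or $\mathbf Y$, chosen uniformly.
\item[Decoding] Bob makes a Bell measurement on each pair that is complete, and then runs the outer decoder.
\end{description}

The inner encoding is a form of noisy preprocessing \cite{KGR}.
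Bob's information is linear in $\theta$ while Eve's is quadratic, a mechanism that also appears in Ref.~\cite{ZW2}.
Appendix \ref{AD} proves the following bound.

\begin{proposition}\label{P1}
There are absolute constants $c,K>0$ with the following property.
For independent flips with $\alpha\le0.01$ and $K\alpha^2\ln(1/\alpha)\le\eta\le\alpha$, Protocol 1 with a suitable $\theta$ achieves the rate $c\eta^2/(\alpha\ln(1/\alpha))$ with complexity $O(n\log n)$.
In this whole range, $C_{\rm lin}(\eta)=0$.
\end{proposition}

The constants in the proof are crude.
As a numerical illustration, take $\alpha=\eta=10^{-3}$ and $\theta=10^{-2}$.
Then $I(T;Y)\approx5.7\times10^{-6}$ bits and $I(T;E)\approx3.5\times10^{-6}$ bits, so the rate is positive.
At this noise level, linear codes need $\eta>2\times10^{-3}$, and the uniform-input rate needs $\eta>1.1\times10^{-2}$.

\section{Conclusion and discussion}\label{S7}
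For weak qubit Pauli noise acting equally in both directions, we have found how far the loss tolerance of Ref.~\cite{WLH} can be improved.
The best linear codes reach a transmittance of order $P_2$, and no block length takes them further.
General codes reach order $P_3+P_1P_2$, which can be quadratically smaller, but not more.
For depolarizing noise, we have found the exact region of positive capacity.

These statements depend on (A1)--(A3).
The converses do not apply if Bob reports the arrival positions or if Alice may use general quantum operations.
The quadratic gain also requires knowing that $P_3$ is small.
Bit and phase error rates alone do not show this, whereas the three measurement settings of Ref.~\cite[Appendix D]{WLH} determine $P$ completely.

We have not determined the value of the capacity above the threshold.
We also do not know whether linear codes reach $p=0.2451\ldots$ in the lossless example, because the two bounds of Theorem \ref{T2} are far apart there.

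\appendix

\section{Proofs of Lemmas \ref{L1} and \ref{L2}}\label{AA}
\subsection{Proof of Lemma \ref{L1}}
Average Eve's state over a subspace $\mathcal V$.
The result has entries $\sqrt{R(f)R(f')}$ when $f-f'\in\mathcal V^\perp$, and zero otherwise.
It is a direct sum of blocks of rank at most one, indexed by the cosets of $\mathcal V^\perp$.
So its entropy is $H(F+\mathcal V^\perp)$.
Averaging over a coset of $\mathcal V$ gives a unitarily equivalent state.
Taking $\mathcal V=\cL$ and $\mathcal V=\cK$ proves the first equality.

The second equality follows from
\begin{align*}
H(X'+F)&=\log|\cK^\perp|+H(F+\cK^\perp),\\
H(X'+F|M')&=\log|\cL^\perp|+H(F+\cL^\perp),
\end{align*}
and $|\cK^\perp/\cL^\perp|=|\cL/\cK|$.\qed

\subsection{Proof of Lemma \ref{L2}}
It suffices to show that $Q\mapsto(1-\ell)H(Q)-H(Q*P)$ is concave.
Taking second derivatives, we need
\begin{align}
\sum_y\frac{(\phi*P)_y^2}{(Q*P)_y}\le(1-\ell)\sum_x\frac{\phi_x^2}{Q_x}\qquad\text{for }Q>0,\ \sum_x\phi_x=0.\label{sdpi}
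\end{align}
We reduce to two inputs, as in Ref.~\cite{OP}.
Put $r_x:=\phi_x/Q_x$.
The extreme rays of the cone $\{Q'\ge0:\sum_xr_xQ'_x=0\}$ have at most two nonzero coordinates.
Decompose $Q$ into such vectors $Q'$, and decompose $\phi$ into the corresponding $rQ'$.
The right side of \eqref{sdpi} is additive under this decomposition, and the left side is subadditive by the Cauchy--Schwarz inequality.
So we may assume that $Q$ is supported on $\{x,x+e\}$.

Let $f,f'$ be the two nonzero elements other than $e$.
The channel now reveals a coset of $\{0,e\}$, which is independent of the input.
It then acts as a binary symmetric channel with crossover probability $P_e/(P_0+P_e)$ or $P_f/(P_f+P_{f'})$.
Crossover probability $t$ multiplies $\phi$ by $1-2t$ and moves $Q$ toward the uniform distribution.
It therefore contracts the quadratic form by at least the factor $(1-2t)^2$.
Hence \eqref{sdpi} holds with $\ell$ replaced by
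\begin{align}
\ell_e:=\frac{4P_0P_e}{P_0+P_e}+\frac{4P_fP_{f'}}{P_f+P_{f'}}
=\frac{4\sum_{i<j<l}P_iP_jP_l}{(P_0+P_e)(1-P_0-P_e)}.
\end{align}
Since $P_0\ge1/2$, the smallest of these numbers is $\ell_3=\ell$.\qed

\section{Proofs of Lemmas \ref{L3} and \ref{L4}}\label{AB}
From here on, information is measured in nats.
Let $Q>0$ be an input distribution, and let $\phi$ be a real function of the input.
Write $p,\sigma$ for Bob's and Eve's outputs under $Q$, and $\dot p,\dot\sigma$ for the images of $\phi$ under the same linear maps.
We omit outputs with $p(y)=0$.
By (A1), $\sigma>0$.
The two Fisher informations are
\begin{align}
F_B(\phi)&:=\max_{g\ \rm real}\sum_x\big[2\phi_x\av g_x-Q_x\av{g^2}_x\big]=\sum_y\frac{\dot p(y)^2}{p(y)},\label{FB}\\
F_E(\phi)&:=\max_{O=O^\dagger}\sum_x\big[2\phi_x\av O_x-Q_x\av{O^2}_x\big]=\sum_{i,j}\frac{2|\dot\sigma_{ij}|^2}{s_i+s_j},\label{FE}
\end{align}
where $s_i$ are the eigenvalues of $\sigma$ and matrix elements refer to its eigenbasis.

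We also use the derivative of the logarithm,
$\cT_\sigma(X):=\int_0^\infty(\sigma+t)^{-1}X(\sigma+t)^{-1}dt$.
This is a positive map, and it satisfies
\begin{align}
\ln(\sigma+X)\le\ln\sigma+\cT_\sigma(X),\quad\tr\sigma\cT_\sigma(X)=\tr X,\quad
\tr X\cT_\sigma(X)=\sum_{i,j}|X_{ij}|^2\frac{\ln s_i-\ln s_j}{s_i-s_j}.\label{T}
\end{align}

\subsection{Proof of Lemma \ref{L3}}
For each $x$, the map $g\mapsto J(g)\psi_x$ is a contraction from $L^2$ of Bob's output distribution to Eve's Hilbert space.
A tensor product of contractions is a contraction.
Hence $J^{\otimes n}(g)$ estimates $g$ for $n$ channel uses, and it is Hermitian for real $g$.
By \eqref{FB} and \eqref{FE}, $F_B\le F_E$ for all $Q$ and $\phi$ on $G^n$.

The logarithmic mean is at most the arithmetic mean, so $F_E\le\tr\dot\sigma\cT_\sigma(\dot\sigma)$.
The second derivative of $Q\mapsto H(p)-H(\sigma)$ in the direction $\phi$ is $\tr\dot\sigma\cT_\sigma(\dot\sigma)-F_B\ge0$.
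This function is therefore convex, which gives $I(T;Y^n)\le I(T;E^n)$ for every ensemble.\qed

\subsection{A Fisher information advantage gives a positive rate}
Suppose that $F_B>F_E$ for some $Q$ and $\phi$ on $G$.
We show that $C(\eta)>0$.
Adding $cQ$ to a $\phi$ of sum zero adds $c^2$ to both quantities, so we may assume that $\sum_x\phi_x=0$.
Fix $a$ with $F_E<a<F_B$.
For $R>0$ and large $n$, consider the positive measure
\begin{align}
\nu:=Q^{\otimes n}+\int_{-R}^Re^{at^2/2}\big(Q+t\phi/\sqrt n\big)^{\otimes n}dt ,
\end{align}
with unnormalized outputs $\nu_B$ and $\nu_E$.

\emph{Step 1: Bob's divergence.}
Let $Y^n\sim p^{\otimes n}$ and $\xi_i:=\dot p(Y_i)/p(Y_i)$.
Put $S:=n^{-1/2}\sum_i\xi_i$ and $V:=n^{-1}\sum_i\xi_i^2$.
The $\xi_i$ are bounded, so for $|t|\le R$,
\begin{align}
\prod_i\big(1+t\xi_i/\sqrt n\big)\le\exp\Big(tS-\frac{F_Bt^2}2+\frac{R^2}2|V-F_B|+O(R^3/\sqrt n)\Big).
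\end{align}
We insert this into $\nu_B/p^{\otimes n}$, extend the Gaussian integral to the real line, and take the expected logarithm.
Since $\mathbb ES^2=F_B$ and $\mathbb E|V-F_B|\to0$, we get
\begin{align}
\liminf_{n\to\infty}D(p^{\otimes n}\|\nu_B)\ge-K_0,\qquad
K_0:=\ln\Big(1+\sqrt{\frac{2\pi}{F_B-a}}\Big)+\frac{F_B}{2(F_B-a)}.\label{bob}
\end{align}
The constant $K_0$ does not depend on $R$.

\emph{Step 2: a trace norm bound.}
Choose a Hermitian $L$ with $\dot\sigma=(L\sigma+\sigma L)/2$.
Then $\tr\sigma L=0$ and $\tr\sigma L^2=F_E$.
For complex $z$, put $B:=I+zL/2$, so that $\sigma+z\dot\sigma=B\sigma B-z^2L\sigma L/4$.
H\"older's inequality gives $\|B\sigma B\|_1\le1+|z|^2F_E/4$.
The trace norm is smooth near the invertible matrix $\sigma$, and its differential at $\sigma$ is $\operatorname{Re}\tr$.
Therefore, as $z\to0$,
\begin{align}
\|\sigma+z\dot\sigma\|_1=\|B\sigma B\|_1-\frac{F_E}4\operatorname{Re}z^2+O(|z|^3)
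\le1+\frac{F_E}2(\operatorname{Im}z)^2+O(|z|^3).\label{tn}
\end{align}

\emph{Step 3: Hardy's argument.}
We claim that, for each $\delta>0$, there is an $R$ such that
\begin{align}
\tr(\sigma^{\otimes n}-\delta\nu_E)_+\le\delta\qquad\text{for all large }n.\label{claim}
\end{align}
Otherwise the inequality fails along a sequence with $R\to\infty$ and $n\to\infty$.
Let $\Pi$ project onto the positive part, and define the polynomial $f_n(z):=\tr\Pi(\sigma+z\dot\sigma/\sqrt n)^{\otimes n}$.
Then $f_n(0)>\delta$, $f_n\ge0$ on $[-R,R]$, and $\int_{-R}^Re^{at^2/2}f_n(t)dt\le1/\delta$.
By \eqref{tn} and Montel's theorem, a subsequence converges locally uniformly to an entire function $f$.
This function is nonnegative on the real line and satisfies
\begin{align}
f(0)\ge\delta,\qquad|f(z)|\le e^{F_E(\operatorname{Im}z)^2/2},\qquad\int_{-\infty}^\infty e^{at^2/2}f(t)dt\le1/\delta.
\end{align}

Put $\bar f(z):=\int_0^1f(z+t)dt$, and fix $a'\in(F_E,a)$.
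Then $\bar f(0)>0$, $\bar f$ obeys the same growth bound as $f$, and $\bar f(t)=O(e^{-a't^2/2})$ for real $t$.
Define an entire function $\Xi$ by
\begin{align}
\Xi(z^2):=\bar f(z)\bar f(iz)\bar f(-z)\bar f(-iz).
\end{align}
It satisfies $|\Xi(\zeta)|\le e^{F_E|\zeta|}$ everywhere, and $\Xi(\zeta)=O(e^{-(a'-F_E)|\zeta|})$ for real $\zeta$.
By the Paley--Wiener theorem, its Fourier transform has compact support.
By the exponential decay, this transform is also analytic in a strip.
Hence $\Xi=0$, contrary to $\Xi(0)>0$.
This proves \eqref{claim}.

\emph{Step 4: Eve's divergence.}
Put $\Delta:=\delta^{-1}(\sigma^{\otimes n}-\delta\nu_E)_+$.
Then $\tr\Delta\le1$ and $\nu_E+\Delta\ge\sigma^{\otimes n}/\delta$.
Operator monotonicity of the logarithm and \eqref{T} give
\begin{align}
D(\sigma^{\otimes n}\|\nu_E)\le\ln\delta+\tr\sigma^{\otimes n}\cT_{\nu_E}(\Delta)\le\ln\delta+1,\label{eve}
\end{align}
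where the last step uses $\sigma^{\otimes n}\le\nu_E$.

Choose $\delta<e^{-K_0-2}$, then $R$, and then $n$.
By \eqref{bob} and \eqref{eve}, $\Gamma:=D(p^{\otimes n}\|\nu_B)-D(\sigma^{\otimes n}\|\nu_E)>0$.
Normalizing $\nu$ does not change $\Gamma$.
Let $T$ select $Q^{\otimes n}$ with probability $\theta$, and the normalized $\nu$ otherwise.
Then $I(T;Y^n)-I(T;E^n)=\theta\Gamma+O(\theta^2)$.
This is positive for small $\theta$, so $C(\eta)>0$ by \eqref{cap}.

\subsection{Proof of Lemma \ref{L4}}
Let $C(\eta)=0$.
By the preceding subsection, $F_B\le F_E$ for all $Q>0$ and all $\phi$.
Fix a real $g$, and put $\mu_x:=\av g_x$.
Let $\mathcal O$ be the set of Hermitian operators with $\av O_x=\mu_x$ for all $x$.
It is nonempty because the $\psi_x$ form a basis.
Lagrange duality, together with \eqref{FE} and \eqref{FB}, gives
\begin{align}
\min_{O\in\mathcal O}\sum_xQ_x\av{O^2}_x=\max_\phi\Big[2\sum_x\phi_x\mu_x-F_E(\phi)\Big]\le\sum_xQ_x\av{g^2}_x.\label{lag}
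\end{align}
The set $\{(\av{O^2}_x)_x:O\in\mathcal O\}+[0,\infty)^G$ is convex.
It is closed because $\sum_x\av{O^2}_x$ is a positive definite form in $O$.
If it did not contain $(\av{g^2}_x)_x$, strict separation would give a $Q\ge0$ for which the left side of \eqref{lag} exceeds the right side.
This would persist after a small increase of every $Q_x$ and normalization, contradicting \eqref{lag}.\qed

\section{Proof of Theorem \ref{T4}}\label{AC}
The case $\eta=0$ is trivial, so let $\eta>0$.
Distinct states $\psi_x$ have inner product $\lambda$.
Label the inputs $0,\ldots,q-1$, and let $e_x$ be the standard basis of $\mathbb C^q$.
Put $\Omega:=q^{-1/2}\sum_xe_x$ and $\Pi:=I-\Omega\Omega^{\sf T}$.
Up to a unitary,
\begin{align}
\psi_x=c\,\Omega+r\,\Pi e_x,\qquad c:=\sqrt{P_0},\quad r:=\sqrt{1-\lambda}.
\end{align}
Both channels are now covariant under all permutations of the inputs.
We also put
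\begin{align}
\gamma:=\sqrt{1-1/q},\qquad\omega:=\Pi e_0/\gamma,\qquad g_0:=\omega/\gamma,\qquad\psi^\perp:=c\,\omega-r\gamma\,\Omega.
\end{align}
The vectors $\psi_0$ and $\psi^\perp$ are an orthonormal basis of the span of $\Omega$ and $\omega$.

\emph{A family of estimators.}
Call $g$ \emph{balanced} if $g(\perp)=0$ and $\sum_{y\in G}g(y)=0$.
We regard such a $g$ as a vector in $\mathbb C^q$, and write $g=g(0)g_0+g'$.
The vector $g'$ is orthogonal to $\Omega$ and $\omega$.
For real $a,b$, define
\begin{align}
J_{a,b}(g):=a(g\Omega^{\sf T}+\Omega g^{\sf T})+b\,\Pi\operatorname{diag}(g)\Pi.
\end{align}
With $v:=ac-br/q$, direct multiplication gives
\begin{align}
J_{a,b}(g)\psi_0=vg'+g(0)\big[ra\,\Omega+(rb\gamma+v/\gamma)\,\omega\big]
=:vg'+g(0)\big[\mu\psi_0+u\psi^\perp\big].\label{act}
\end{align}
Thus $ra=\mu c-ur\gamma$ and $rb\gamma+v/\gamma=\mu r\gamma+uc$.
Eliminating $a$ and $b$, and using $qc^2-r^2=q\lambda$, we obtain
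\begin{align}
(q-1)\lambda\mu=r\big[qc\gamma u+(q-2)v\big].\label{plane}
\end{align}
The linear map $(a,b)\mapsto(\mu,u,v)$ is injective, so its range is the whole plane \eqref{plane}.

On input $0$, a balanced $g$ has mean $\eta\beta g(0)$ and variance $u_*^2|g(0)|^2+v_*^2\|g'\|^2$ for Bob.
Here $u_*,v_*>0$ are given by
\begin{align}
u_*^2=\frac{\eta}{q-1}\big[1+(q-2)\beta-(q-1)\eta\beta^2\big],\qquad v_*^2=\frac{\eta(1-\beta)}q.
\end{align}
Note that $\gamma u_*\ge v_*$.
The negation of \eqref{exact} reads
\begin{align}
(q-1)\lambda\eta\beta\le r\big[qc\gamma u_*+(q-2)v_*\big].\label{neg}
\end{align}

\emph{Condition \eqref{neg} implies $C(\eta)=0$.}
By \eqref{plane}, we can choose $a,b$ with $\mu=\eta\beta$, $0\le u\le u_*$, and $0\le v\le v_*$.
Let $1_G$ be the indicator of $Y\ne\perp$.
Extend $J:=J_{a,b}$ linearly by
\begin{align}
J(1):=I,\qquad J(1_G):=\eta I+\kappa(\Omega\Omega^{\sf T}-c^2I).
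\end{align}
Then $J(1_G)\psi_0=\eta\psi_0-\kappa cr\gamma\,\psi^\perp$.
Choose the real number $\kappa$ so that $-\kappa cr\gamma=u\operatorname{Cov}(g_0,1_G)/u_*^2$, where covariances refer to input $0$.

Every $g$ can be written as $g'+g''$, where $g'$ is balanced with $g'(0)=0$, and $g''$ lies in the span of $1$, $1_G$, and $g_0$.
The two parts are uncorrelated, and
\begin{align}
J(g)\psi_0=\av g_0\,\psi_0+vg'+\frac{u\operatorname{Cov}(g_0,g'')}{u_*^2}\,\psi^\perp.
\end{align}
The three terms are orthogonal.
The second has squared norm at most $\operatorname{Var}g'$.
Since $\operatorname{Var}g_0=u_*^2$, the third has squared norm at most $\operatorname{Var}g''$.
So \eqref{est} holds at $x=0$, and by covariance it holds at every $x$.
Lemma \ref{L3} now applies.

\emph{$C(\eta)=0$ implies \eqref{neg}.}
By Lemma \ref{L4}, a Hermitian $O$ estimates $g=e_0-e_1$.
The conditions \eqref{est} are convex.
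By averaging, we may take $O$ real, invariant under the permutations that fix $0$ and $1$, and odd under the exchange of $0$ and $1$.
Then $O=g\zeta^{\sf T}+\zeta g^{\sf T}$, where $\zeta$ lies in the real span of $\Omega$ and $\Pi(e_0+e_1)$.
Hence $O=J_{a,b}(g)$ for some $a,b$, and $\mu=\eta\beta$.

The variance conditions at $x=2$ and $x=0$ are, respectively,
\begin{align}
v^2\le v_*^2,\qquad u^2+\frac{q-2}{q-1}v^2\le u_*^2+\frac{q-2}{q-1}v_*^2.
\end{align}
The second implies $u_*(u-u_*)+\frac{q-2}{q-1}v_*(v-v_*)\le0$.
Therefore
\begin{align}
qc\gamma(u-u_*)+(q-2)(v-v_*)\le(q-2)(v-v_*)\Big(1-\frac{cv_*}{\gamma u_*}\Big)\le0.
\end{align}
Together with \eqref{plane}, this gives \eqref{neg}.\qed

\emph{The lossless qubit case.}
Let $q=4$ and $\eta=1$.
Put $x:=\lambda+\beta-1$ and $y:=\sqrt{(1-\lambda)(1-\beta)}$.
Then \eqref{exact} becomes
\begin{align}
3y^2+3x-y>y\sqrt{9y^2+12x+4}.
\end{align}
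The difference of the squares of the two sides is $3(x-y)(3x+y+2y^2)$.
The last factor is positive whenever the left side is positive, and the left side is positive whenever $x>y$.
So the condition is $x>y$, whose boundary is that of asymmetric qubit cloning \cite{Cerf}.
For $\beta=\lambda^2$, we have $x^2-y^2=\lambda(\lambda^3+\lambda^2-1)$, and the condition becomes $\lambda^3+\lambda^2>1$.

\section{Proof of Proposition \ref{P1}}\label{AD}
Let $\alpha\le\theta\le1/2$.
Flipping $T$ shifts the distribution of the input by the element $3$, so Proposition \ref{P0} applies.

Bob's outputs $0$, $3$, and $\perp$ carry no information about $T$.
The outputs $1$ and $2$ have probabilities $\eta a$ and $\eta b$, in an order determined by $T$, where
\begin{align}
a=(1-\theta)N_1+\theta N_0,\qquad b=(1-\theta)N_1+\theta N_3.
\end{align}
Here $a-b=\theta(1-2\alpha)^2$ and $a+b\le4\alpha+\theta\le5\theta$.
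Pinsker's inequality gives
\begin{align}
I(T;Y)\ge\frac{\eta(a-b)^2}{2(a+b)}\ge\frac{\eta\theta}{11}.\label{IB}
\end{align}

For Eve, put $\ket\pm:=(\ket1\pm\ket2)/\sqrt2$ and $\ket{w_\pm}:=\sqrt{P_0}\ket0\pm\sqrt{P_3}\ket3$.
Her two states are $\sigma\pm\dot\sigma$, where
\begin{align}
\sigma&=(1-\theta)\big(\proj{w_+}+2P_1\proj+\big)+\theta\big(\proj{w_-}+2P_1\proj-\big),\\
\dot\sigma&=\theta\sqrt{2P_1}\,\big(\ket{w_-}\bra-+\ket-\bra{w_-}\big).
\end{align}
We have $w_-=w_+-2\sqrt{P_3}\ket3$ and $\bra{w_+}\sigma^{-1}\ket{w_+}\le(1-\theta)^{-1}\le2$.
So \eqref{FE} gives
\begin{align}
F_E=8P_1\theta^2\bra{w_-}(\sigma+2P_1\theta)^{-1}\ket{w_-}\le32P_1\theta^2+32P_3\theta\le64\alpha\theta^2.
\end{align}
Since $\sigma\ge\frac\theta2\sum_x\proj{\psi_x}\ge2\alpha^3I$, its eigenvalues satisfy
\begin{align}
\frac{\ln s_i-\ln s_j}{s_i-s_j}\le\frac{1+|\ln(s_i/s_j)|}{\max(s_i,s_j)}\le4\ln(1/\alpha)\,\frac2{s_i+s_j}.
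\end{align}
By \eqref{T}, $D(\sigma\pm\dot\sigma\|\sigma)\le\tr\dot\sigma\cT_\sigma(\dot\sigma)$, and hence
\begin{align}
I(T;E)\le256\,\alpha\theta^2\ln(1/\alpha).\label{IE}
\end{align}

Take $K=5632$ and $\theta=\eta/(K\alpha\ln(1/\alpha))$, which lies in $[\alpha,1/2]$.
By \eqref{IB} and \eqref{IE}, $I(T;Y)-I(T;E)\ge\eta\theta/22$, which gives the stated rate.
Finally, $\ell\ge2\alpha(1-\alpha)>\eta$, so $C_{\rm lin}(\eta)=0$ by Theorem \ref{T2}.\qed

\end{document}
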